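# A tight $\varepsilon^{-1/3}$ worst-case bound for the Lu–Zhang augmented Lagrangian method for the inverse damped gyroscopic eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu and Zhang solve the inverse damped gyroscopic eigenvalue problem (IDGEP) by an augmented Lagrangian method with accelerated proximal gradient (APG) inner iterations, and they bound the number of APG steps by $O(\varepsilon^{-1})$. We determine the true exponent. Suppose that the prescribed eigenvalues are nonzero, the starting point is feasible and not optimal, and the parameters follow their geometric schedule. Then the method finds an $\varepsilon$-feasible and $\varepsilon$-optimal point in $O(\varepsilon^{-1/3})$ APG steps. Conversely, for every such schedule there are eigendata of order four for which, for each small $\varepsilon$, suitable estimated matrices and a suitable starting point force $c\,\varepsilon^{-1/3}$ steps before any outer iterate is $\varepsilon$-optimal. In this example the mass matrix spirals around the apex of the semidefinite cone. It also shows that APG without restarts needs $\Theta(q^{2/3})$ steps in the worst case to reduce the gradient mapping by any fixed factor on a constrained quadratic problem with condition number $q$, already in dimension nine.

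**Keywords** Inverse damped gyroscopic eigenvalue problem · Augmented Lagrangian method · Accelerated proximal gradient method · Lower complexity bound

**Mathematics Subject Classification** 65F18 · 65K05 · 90C22 · 90C25 · 90C60

## 1 Introduction

We use the following notation.

- $\mathscr S^n$, $\mathscr S^n_+$ and $\mathscr K^n$ are the sets of symmetric, positive semidefinite and skew-symmetric real matrices of order $n$.
- $\Omega_0:=\mathscr S^n\times\mathscr S^n\times\mathscr S^n\times\mathscr K^n\times\mathscr K^n$ has elements $z=(M,C,K,G,N)$, and $\Omega:=\{z\in\Omega_0: M,K\in\mathscr S^n_+\}$.
- $\|\cdot\|$ is the Frobenius norm for matrices and tuples of matrices, and the induced norm for linear operators. The spectral norm of a matrix is $\|\cdot\|_2$.
- $\Pi_{\mathscr S}$ and $\mathscr N_{\mathscr S}$ are the projection onto, and the normal cone of, a closed convex set $\mathscr S$.

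A damped gyroscopic system is described by the pencil $\lambda^2M+\lambda(C+G)+(K+N)$; see [1]. Suppose that an estimate $z_e\in\Omega_0$ of the five matrices is given, together with measured eigendata $(\Lambda,X)\in\mathbb R^{k\times k}\times\mathbb R^{n\times k}$ in real form, with $\operatorname{rank}X=k$. The IDGEP asks for the point of $\Omega$ nearest to $z_e$ that satisfies
$$MX\Lambda^2+(C+G)X\Lambda+(K+N)X=0 .$$
As in [2], we assume throughout that $\Lambda$ is nonsingular.

After an orthogonal change of basis, $X=PR$ with $P=[I_k\ \ 0]^T$ and $R$ nonsingular. With $S:=R\Lambda R^{-1}$ the problem becomes
$$\min\ \Phi(z):=\tfrac12\|z-z_e\|^2\quad\text{s.t.}\quad \mathscr Hz:=MPS^2+(C+G)PS+(K+N)P=0,\quad z\in\Omega. \tag{1.1}$$
Let $z_*$ be its solution. We call $z\in\Omega$ an *$\varepsilon$-solution* if $\|\mathscr Hz\|\le\varepsilon$ and $|\Phi(z)-\Phi(z_*)|\le\varepsilon$.

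Newton-type methods for (1.1) and for its symmetric counterpart were developed in [3,4]. Lu and Zhang [2] proposed an augmented Lagrangian method, ALA, close in design to that of Aybat and Iyengar [5]. Its penalty grows geometrically, and each subproblem is solved by the APG method [6] without restarts. They gave the bound $O(\varepsilon^{-1})$ on the total number of APG steps.

For strongly convex objectives, later augmented Lagrangian methods achieve $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ [7,8], and the exponent $1/2$ is optimal for general affine constraints [9]. The inner solvers of those methods exploit strong convexity, so their bounds do not cover ALA. We know of no sharper upper bound for ALA and of no lower bound.

This paper settles the worst-case complexity of ALA under the parameter schedule of [2, Theorem 4.2].

(a) If the starting point $z^0$ is feasible, $\|z^0-z_e\|\le d$ and $\|z^0-z_*\|\ge\delta>0$, then ALA produces an $\varepsilon$-solution in $O(\varepsilon^{-1/3})$ APG steps. The constant depends on $S,d,\delta$ and the parameters, but not on $n$ (Theorem 4.1).

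(b) For every schedule there are eigendata with $n=k=4$ and constants $d,\delta$ for which this order is attained. The estimate and the starting point depend on $\varepsilon$ (Theorem 5.1).

Part (b) concerns ALA and not all methods. Indeed, eliminating $(C+G)P$ from (1.1) leaves a strongly convex quadratic on a product of cones, on which projected gradient methods converge linearly [10].

The main work is in (b). The smallest gradient mapping among $s$ accelerated steps is known to be $O(s^{-3/2})$ [11,12]. For the unconstrained fast gradient method, this rate was found numerically to be sharp in [13], and Du [14] proved sharpness with a specially constructed function in dimension $s-4$. Such constructions are not available in (1.1), where the objective and the cone are prescribed. Moreover, the outer iterations must themselves lead to the bad subproblem.

We use angular momentum instead. For the continuous-time Nesterov flow, Ryu [15] used the fact that a temporary asymmetry creates a weighted angular momentum, which is conserved once the trajectory enters a radially symmetric region. Rotating trajectories also appear in lower bounds for constant momentum [16]. We prove a discrete conservation law for projected APG whose error term determines how long the rotation lasts. We then realize the mechanism inside (1.1), with the stiffness constraint supplying the torque. A by-product is the $\Theta(q^{2/3})$ bound for APG stated in the abstract (Corollary 5.6).

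Section 2 collects estimates for APG, and Sect. 3 states ALA. The upper bound is proved in Sect. 4 and the lower bound in Sect. 5. Section 6 contains concluding remarks.

## 2 Technical results

Let $\mathscr S$ be a nonempty closed convex subset of a Euclidean space. Consider
$$\min_{x\in\mathscr S}\Upsilon(x),\qquad \Upsilon\text{ quadratic},\qquad \rho I\preceq\nabla^2\Upsilon\preceq(L+\rho)I, \tag{2.1}$$
where $\rho,L>0$. Denote the minimizer by $\hat x$, and define the projected gradient step and the gradient mapping by
$$x^+:=\Pi_{\mathscr S}\Big(x-\frac{\nabla\Upsilon(x)}{L+\rho}\Big),\qquad T(x):=(L+\rho)(x-x^+).$$

**Algorithm 1 (APG).** Given $x_0$, set $y_1=x_0$ and $t_1=1$. For $s=1,2,\dots$ compute
$$x_s=y_s^+,\qquad t_{s+1}=\frac{1+\sqrt{1+4t_s^2}}2,\qquad \beta_s=\frac{t_s-1}{t_{s+1}},\qquad y_{s+1}=x_s+\beta_s(x_s-x_{s-1}).$$

Put $t_0=\beta_0=0$, $v_0=0$, and
$$v_s:=x_s-x_{s-1},\qquad a_s:=x_s-y_s=v_s-\beta_{s-1}v_{s-1},\qquad \pi_s:=t_st_{s-1}^2 .$$
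For $s\ge1$ we have $t_s^2-t_s=t_{s-1}^2$, $(s+1)/2\le t_s\le s$ and $1-\beta_s^2\ge1/(s+1)$. Also $\pi_1=0$, and for $s\ge2$,
$$\pi_s\beta_{s-1}=\pi_{s-1},\qquad s^3/8\le\pi_s\le s^3,\qquad \pi_sv_s=\sum_{j=1}^s\pi_ja_j. \tag{2.2}$$

Let $W:=(L+\rho)I-\nabla^2\Upsilon$, so that $0\preceq W\preceq LI$. Write $\langle x,y\rangle_W:=\langle x,Wy\rangle$, and set
$$\Delta_s:=\Upsilon(x_s)-\Upsilon(\hat x),\qquad D:=\|x_0-\hat x\|_W,\qquad Z_s:=Wa_s+\nabla\Upsilon(x_s).$$
Since $\Upsilon$ is quadratic, the definition of $x_s$ gives
$$Z_s=(L+\rho)a_s+\nabla\Upsilon(y_s)\in-\mathscr N_{\mathscr S}(x_s). \tag{2.3}$$

The first two lemmas are standard estimates [6,11], written in the seminorm of $W$.

**Lemma 2.1** *For $s\ge1$ the following hold.*

(a) $2t_s^2\Delta_s+\sum_{j\le s}t_j^2\|a_j\|_W^2\le D^2$, $\ \|x_s-\hat x\|_W\le D$, *and* $\|v_s\|_W\le2D/t_s$.

(b) *If $x_0\in\mathscr S$, then* $\Delta_s+\frac12\|v_s\|_W^2+\frac12\sum_{j=1}^{s-1}\frac{\|v_j\|_W^2}{j+1}\le\Delta_0$.

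(c) *If $x_0\in\mathscr S$ and $W\succeq\lambda I$ with $\lambda>0$, then* $\|x_s-x_0\|\le2s^2\|\nabla\Upsilon(x_0)\|/\lambda$.

*Proof* By (2.3) and convexity,
$$\Upsilon(x_s)-\Upsilon(x)\le\langle a_s,x-x_s\rangle_W\qquad(x\in\mathscr S). \tag{2.4}$$
Let $\psi_s:=x_s-\hat x+(t_s-1)v_s$, so that $\psi_s-\psi_{s-1}=t_sa_s$. Add (2.4) at $x_{s-1}$ and at $\hat x$ with weights $2t_{s-1}^2$ and $2t_s$; the first weight vanishes for $s=1$. This gives
$$2t_s^2\Delta_s-2t_{s-1}^2\Delta_{s-1}\le-2\langle t_sa_s,\psi_s\rangle_W=\|\psi_{s-1}\|_W^2-\|\psi_s\|_W^2-t_s^2\|a_s\|_W^2 .$$
Summing proves the first inequality of (a), and also $\|\psi_s\|_W\le D$. The other two follow by induction from
$$t_s(x_s-\hat x)=\psi_s+(t_s-1)(x_{s-1}-\hat x),\qquad t_sv_s=\psi_s-(x_{s-1}-\hat x).$$

Inequality (2.4) at $x_{s-1}$ gives $\Delta_s-\Delta_{s-1}\le\frac12\beta_{s-1}^2\|v_{s-1}\|_W^2-\frac12\|v_s\|_W^2$. Summing proves (b).

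For (c), let $\kappa:=\max_{j\le s}\|x_j-x_0\|$. By (b) and convexity, $\frac\lambda2\|v_j\|^2\le\Delta_0-\Delta_j\le\kappa\|\nabla\Upsilon(x_0)\|$ for $j\le s$. Now use $\kappa\le s\max_{j\le s}\|v_j\|$. □

**Lemma 2.2** *For every $x$,*
$$\nabla\Upsilon(x)-T(x)\in-\mathscr N_{\mathscr S}(x^+),\qquad \rho\|x-\hat x\|\le\|T(x)\|. \tag{2.5}$$
*Moreover,*
$$\min_{1\le j\le s}\|T(x_j)\|^2\le\frac{12LD^2}{s^3}\le\frac{12L^2}{\rho^2s^3}\|T(x_0)\|^2. \tag{2.6}$$

*Proof* The inclusion characterizes the projection. The map $x\mapsto x^+$ fixes $\hat x$ and has Lipschitz constant $L/(L+\rho)$, which gives the inequality in (2.5).

By (2.3), $x_j=\Pi_{\mathscr S}(x_j-Z_j/(L+\rho))$. Hence $\|T(x_j)\|\le\|Wa_j\|\le\sqrt L\|a_j\|_W$. Now (2.6) follows from Lemma 2.1(a), the bound $\sum_{j\le s}t_j^2\ge s^3/12$, and (2.5). □

The next lemma is the discrete conservation law. Up to an explicit error, only the constraint forces $Z_j$ change the weighted angular momentum.

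**Lemma 2.3** *Let $\mathscr J$ be a skew-adjoint operator that commutes with $W$ and satisfies $\|\mathscr J\|\le2$ and $\mathscr J\nabla\Upsilon(\hat x)=0$. Then $\ell_s:=\langle\mathscr J(x_s-\hat x),v_s\rangle_W$ satisfies*
$$\Big|\pi_s\ell_s-\sum_{j=1}^s\pi_j\langle\mathscr J(x_j-\hat x),Z_j\rangle\Big|\le4D^2s^{3/2}.$$

*Proof* We have $\nabla\Upsilon(x)=\nabla\Upsilon(\hat x)+((L+\rho)I-W)(x-\hat x)$. The hypotheses therefore give $\langle\mathscr J(x-\hat x),\nabla\Upsilon(x)\rangle=0$ and $\langle\mathscr Jx,x\rangle_W=0$ for all $x$. Consequently,
$$\ell_s=\langle\mathscr J(x_{s-1}-\hat x),\beta_{s-1}v_{s-1}+a_s\rangle_W=\beta_{s-1}\ell_{s-1}+\langle\mathscr J(x_s-\hat x),Z_s\rangle-\langle\mathscr Jv_s,a_s\rangle_W .$$
Multiply by $\pi_s$ and sum, using (2.2). Since $\|\mathscr Jv\|_W\le2\|v\|_W$, Lemma 2.1(a) and the Cauchy–Schwarz inequality bound the error by
$$\sum_{j\le s}t_j^3\,\frac{4D}{t_j}\,\|a_j\|_W\le4D\Big(\sum_{j\le s}t_j^2\Big)^{1/2}\Big(\sum_{j\le s}t_j^2\|a_j\|_W^2\Big)^{1/2}\le4D^2s^{3/2}.\qquad\square$$

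## 3 The augmented Lagrangian method for the IDGEP

Since $\mathscr Hz=[MP,\ (C+G)P,\ (K+N)P]\,[(S^2)^T,\ S^T,\ I]^T$, we have
$$\|\mathscr H\|^2\le L_0:=\|(S^2)^TS^2+S^TS+I\|_2 .$$
Fix $L>L_0$. A *schedule* is a choice of $\rho_1,\zeta,\gamma>0$ and $\sigma\in(0,1)$, with
$$\rho_\nu=\sigma^{\nu-1}\rho_1,\qquad\varepsilon^\nu=\zeta\rho_\nu^2,\qquad\tau^\nu=\gamma\rho_\nu^2 .$$
These are exactly the parameter sequences of [2, (4.33)].

**Algorithm 2 (ALA [2]).** Choose $z^0\in\Omega$ with $\mathscr Hz^0=0$, and set $\Gamma^1=0$. For $\nu=1,2,\dots$:

1. Put $\Upsilon^\nu(z):=\rho_\nu\Phi(z)+\frac12\|\mathscr Hz-\rho_\nu\Gamma^\nu\|^2$ and $\eta^\nu:=(2\Upsilon^\nu(z^0)/\rho_\nu)^{1/2}$. Let $\mathscr S_\nu$ be the set of $z\in\Omega$ for which each of the five blocks of $z-z_e$ has norm at most $\eta^\nu$.
2. Run Algorithm 1 for $\Upsilon^\nu$ on $\mathscr S_\nu$, with $\rho=\rho_\nu$ and $x_0=z^{\nu-1}$. Let $T^\nu$ be the gradient mapping of $\Upsilon^\nu$ on $\Omega$. Stop at the first $s\ge1$ for which
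$$\|T^\nu(x_s)\|\le\tau^\nu\qquad\text{or}\qquad s\ge s^\nu_{\max}:=\sqrt{2L\big((\eta^\nu)^2+\|z^{\nu-1}-z_e\|^2\big)/\varepsilon^\nu}.$$
3. Set $z^\nu:=x_s$ and $\Gamma^{\nu+1}:=\Gamma^\nu-\mathscr Hz^\nu/\rho_\nu$.

We call the two stopping rules the *gradient test* and the *cap*. Here $W=LI-\mathscr H^*\mathscr H\succeq(L-L_0)I$.

**Remark 3.1** An APG step in Step 2 solves the five problems of [2, Remark 3.1] with the exact gradient [2, (3.7)]. The constant $\|E^TE\|_F=\|(S^2)^TS^2+2S^TS+2I\|$ derived in [2, Appendix 1] is an admissible $L$. We require $z^0\in\Omega$ because this is what ensures that the minimizer $\hat z^\nu$ of $\Upsilon^\nu$ on $\Omega$ lies in $\mathscr S_\nu$.

Let $\mathscr P(\delta,d)$ be the class of instances $(n,z_e,z^0)$, for the given $S$, in which $z^0$ is feasible, $\|z^0-z_e\|\le d$ and $\|z^0-z_*\|\ge\delta>0$. Let $\Sigma(\varepsilon)$ be the total number of APG steps made until an outer iterate is an $\varepsilon$-solution. APG steps are called APG calls in [2].

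Since $z_*$ is the projection of $z_e$ onto the feasible set, every instance of $\mathscr P(\delta,d)$ satisfies $\|z^0-z_*\|\le d$ and
$$\eta^\nu\ge\|z^0-z_e\|\ge\max\{\delta,\ \|z_*-z_e\|+\delta^2/(2d)\}. \tag{3.1}$$

The matrix $C+G$ is unconstrained. This lets the primal error control the error of the multiplier. Put $\mathscr Dz:=C+G$ and $\chi:=\|S^{-1}\|_2$.

**Lemma 3.2** *There is a $\Gamma_*$ with $z_*-z_e-\mathscr H^*\Gamma_*\in-\mathscr N_\Omega(z_*)$ and $\|\Gamma_*\|\le\chi\|z_*-z_e\|$. For all $z$ and $\Gamma$,*
$$\|\Gamma-\Gamma_*\|\le\chi\big(\|z-z_*\|+\|\mathscr D(z-z_e-\mathscr H^*\Gamma)\|\big). \tag{3.2}$$
*Moreover, with $\hat\Gamma^\nu:=\Gamma^\nu-\mathscr H\hat z^\nu/\rho_\nu$,*
$$\|\hat z^\nu-z_*\|\le\chi\rho_\nu\|\Gamma^\nu-\Gamma_*\|,\qquad\|\hat\Gamma^\nu-\Gamma_*\|\le\chi^2\rho_\nu\|\Gamma^\nu-\Gamma_*\|. \tag{3.3}$$

*Proof* Take $M=K=I$ and solve $\mathscr Hz=0$ for $(C+G)P$. This gives a Slater point, so a multiplier $\Gamma_*$ exists. The operator $\mathscr D$ has norm one and vanishes on all normal cones of $\Omega$. Also $\mathscr D\mathscr H^*\Gamma=\Gamma S^TP^T$, so $\|\Gamma\|\le\chi\|\mathscr D\mathscr H^*\Gamma\|$. These facts give the bound on $\Gamma_*$ and (3.2).

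The optimality condition for $\hat z^\nu$ is $\hat z^\nu-z_e-\mathscr H^*\hat\Gamma^\nu\in-\mathscr N_\Omega(\hat z^\nu)$. Thus (3.2) gives $\|\hat\Gamma^\nu-\Gamma_*\|\le\chi\|\hat z^\nu-z_*\|$. By monotonicity of $\mathscr N_\Omega$,
$$\|\hat z^\nu-z_*\|^2\le\rho_\nu\langle\hat\Gamma^\nu-\Gamma_*,\Gamma^\nu-\hat\Gamma^\nu\rangle\le\rho_\nu\|\hat\Gamma^\nu-\Gamma_*\|\,\|\Gamma^\nu-\Gamma_*\| .$$
The last two inequalities imply (3.3). □

## 4 The upper bound on the iteration-complexity

In this section the instance belongs to $\mathscr P(\delta,d)$. The constants in $O(\cdot)$, the constants $c>0$ and the index $\nu_0$ depend only on $S,L,\delta,d$ and the schedule. We write $D_\nu:=\|z^{\nu-1}-\hat z^\nu\|_W$.

We first show that each subproblem is started close to its solution.

**Lemma 4.1** *The quantities $\|z^\nu-z_*\|$, $\|\Gamma^\nu-\Gamma_*\|$ and $D_\nu$ are $O(\rho_\nu)$, and $\|\mathscr Hz^\nu\|=O(\rho_\nu^2)$.*

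*Proof* Put $e_\nu:=\|z^\nu-z_*\|$, $e'_\nu:=\|\Gamma^\nu-\Gamma_*\|$ and $\rho:=\rho_\nu$. By (3.3), $D_\nu=O(e_{\nu-1}+\rho e'_\nu)$. Note that
$$\nabla\Upsilon^\nu(z^\nu)=\rho\,(z^\nu-z_e-\mathscr H^*\Gamma^{\nu+1}). \tag{4.1}$$

(A) Suppose that the gradient test is met. By (2.5), $\|z^\nu-\hat z^\nu\|\le\gamma\rho$ and $\mathscr D\nabla\Upsilon^\nu(z^\nu)=\mathscr DT^\nu(z^\nu)$. Hence (3.2) and (4.1) give $e'_{\nu+1}\le\chi(e_\nu+\gamma\rho)$.

(B) Suppose that the cap is reached. By (3.1), $s\ge c/\rho$. Since $\mathscr H(z^\nu-\hat z^\nu)=\rho(\hat\Gamma^\nu-\Gamma^{\nu+1})$, Lemma 2.1(a) gives
$$\tfrac\rho2\|z^\nu-\hat z^\nu\|^2+\tfrac{\rho^2}2\|\Gamma^{\nu+1}-\hat\Gamma^\nu\|^2\le\Upsilon^\nu(z^\nu)-\Upsilon^\nu(\hat z^\nu)=O(\rho^2D_\nu^2).$$

In both cases, (3.3) yields
$$e_\nu=O(\rho+\rho e'_\nu+\sqrt\rho\,e_{\nu-1}),\qquad e'_{\nu+1}=O(\rho+\rho e'_\nu+e_{\nu-1}). \tag{4.2}$$
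Let $\kappa_\nu:=(e_\nu+\sqrt{\rho_\nu}\,e'_{\nu+1})/\rho_\nu$, with $\rho_0:=\rho_1/\sigma$. Then $\kappa_0=O(1)$, and (4.2) gives $\kappa_\nu=O(1+\sqrt{\rho_\nu}\,\kappa_{\nu-1})$. As $\rho_\nu\to0$, it follows that $\kappa_\nu=O(1)$.

Thus $e_\nu=O(\rho_\nu)$ and $e'_\nu=O(1)$. Now (4.2) gives $e'_\nu=O(\rho_\nu)$, and so $D_\nu=O(\rho_\nu)$. Finally, $\mathscr Hz^\nu=\rho_\nu(\Gamma^\nu-\Gamma^{\nu+1})$. □

**Lemma 4.2** *The $\nu$-th outer iteration makes $O(\rho_\nu^{-2/3})$ APG steps. There is a $\nu_0$ such that $|\Phi(z^\nu)-\Phi(z_*)|=O(\rho_\nu^2)$ for $\nu\ge\nu_0$.*

*Proof* By Lemmas 2.1(a) and 4.1, all inner iterates are within $O(\rho_\nu)$ of $z_*$. By (3.1), the five norm constraints are then inactive at every inner iterate once $\nu$ is large. For such $\nu$ the run coincides with Algorithm 1 on $\Omega$.

By (2.6), the gradient test is met as soon as $12LD_\nu^2/s^3\le\gamma^2\rho_\nu^4$, hence within $O(\rho_\nu^{-2/3})$ steps. Since $s_{\max}^\nu\ge c/\rho_\nu$, this happens before the cap for all $\nu\ge\nu_0$. For $\nu<\nu_0$ the cap is $O(1)$.

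Let $\nu\ge\nu_0$ and $z^+:=z^\nu-T^\nu(z^\nu)/(L+\rho_\nu)$, so that $\|z^+-z^\nu\|=O(\rho_\nu^2)$. By (2.5), (4.1) and Lemma 4.1,
$$\langle z^\nu-z_e,z^+-z_*\rangle\le\langle\Gamma^{\nu+1},\mathscr Hz^+\rangle+\gamma\rho_\nu\|z^+-z_*\|=O(\rho_\nu^2).$$
Therefore $\Phi(z^\nu)-\Phi(z_*)\le\langle z^\nu-z_e,z^\nu-z_*\rangle\le O(\rho_\nu^2)$. In the other direction,
$$\Phi(z^\nu)-\Phi(z_*)\ge\langle z_*-z_e,z^\nu-z_*\rangle\ge\langle\Gamma_*,\mathscr Hz^\nu\rangle\ge-O(\rho_\nu^2).\qquad\square$$

**Theorem 4.1** *Let $\Lambda$ be nonsingular, and fix $L>L_0$, a schedule and $0<\delta\le d$. There is a constant $\bar c$, independent of $n$, such that every instance of $\mathscr P(\delta,d)$ satisfies*
$$\Sigma(\varepsilon)\le\bar c\,\varepsilon^{-1/3}\qquad(0<\varepsilon\le1).$$

*Proof* By Lemmas 4.1 and 4.2, $z^\nu$ is an $\varepsilon$-solution when $\nu\ge\nu_0$ and $\rho_\nu\le c\sqrt\varepsilon$. For the first such $\nu$, the total number of steps is $\sum_{j\le\nu}O(\rho_j^{-2/3})=O(\rho_\nu^{-2/3})=O(\varepsilon^{-1/3})$. □

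## 5 A worst-case example

The example works as follows. The early outer iterations move along a straight line. At the start of one late subproblem, the constraint $K\succeq0$ exerts a torque for a short time and then becomes inactive for good. The remaining dynamics is rotationally symmetric, and Lemma 2.3 keeps the mass matrix away from the apex of its cone. Away from the apex, the gradient test fails.

### 5.1 The eigendata and an invariant subspace

Fix $b\in(0,\frac14]$, and put $\mu:=1+b^2$ and $h:=\sqrt{1+1/\mu}$. Let $n=k=4$ and
$$J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\Lambda:=\operatorname{diag}(J,J),\qquad X:=\operatorname{diag}(1,b,1,b). \tag{5.1}$$
The prescribed eigenvalues are $\pm i$, each taken twice. After exchanging the second and third coordinates,
$$S=\begin{bmatrix}0&b^{-1}I_2\\-bI_2&0\end{bmatrix},\qquad S^2=-I_4 .$$

For $m,p,w\in\mathscr S^2$, let $[m,p,w]$ be the point of $\Omega_0$ with
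$$M=\begin{bmatrix}m&0\\0&0\end{bmatrix},\qquad K=\frac1\mu\begin{bmatrix}p+bw&0\\0&0\end{bmatrix},\qquad C+G=\frac1\mu\begin{bmatrix}0&w-bp\\0&0\end{bmatrix},\qquad N=0 .$$
These points form a nine-dimensional subspace $\mathscr V$. For $x=[m,p,w]$, direct calculation gives
$$\|x\|^2=\|m\|^2+\frac{\|p\|^2+\|w\|^2}\mu,\qquad\mathscr Hx=\operatorname{diag}(p-m,0),\qquad\mathscr H^*\mathscr Hx=[m-p,\ \mu(p-m),\ 0]. \tag{5.2}$$

The projection $\Pi_\Omega$ maps $\mathscr V$ into itself. We have $x\in\Omega$ if and only if $m\succeq0$ and $p+bw\succeq0$. At such a point, the elements of $-\mathscr N_\Omega(x)\cap\mathscr V$ are
$$[A,B,bB]\quad\text{with}\quad A,B\succeq0,\quad Am=0,\quad B(p+bw)=0. \tag{5.3}$$

### 5.2 A slow subproblem

Fix $L>L_0$. In this subsection the constants in $O(\cdot)$ and the constants $c>0$ depend only on $b$ and $L$. There are three further parameters, chosen in this order:

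- $\theta>0$ is sufficiently small in terms of $b$ and $L$;
- $\rho>0$ is sufficiently small in terms of $b$, $L$ and $\theta$;
- $\alpha\in(0,\sqrt\rho\,]$ is arbitrary.

Let $E_1:=\operatorname{diag}(1,0)$ and $E_2:=\operatorname{diag}(0,1)$. Define
$$m_\circ:=-\alpha\operatorname{diag}(4b^2,1),\qquad x_\circ:=[m_\circ,\ m_\circ,\ 4b\alpha E_1+E_2],\qquad f:=(1-4b^2)(1+\mu+\rho)\alpha .$$
The estimate and the starting point of the subproblem are
$$\tilde z:=x_\circ-f\,[0,E_1,bE_1],\qquad x_0:=[m_0,\ m_0,\ E_2-m_0/b],\qquad m_0:=\alpha\begin{bmatrix}2\theta^7&\theta^5\\\theta^5&\theta^3\end{bmatrix}.$$
We study Algorithm 1 in the space $\mathscr V$, with $\mathscr S=\Omega\cap\mathscr V$ and
$$\Upsilon(x)=\tfrac\rho2\|x-\tilde z\|^2+\tfrac12\|\mathscr Hx\|^2 .$$
Write $x_s=[m_s,p_s,w_s]$ and, using (2.3) and (5.3), $Z_s=[A_s,B_s,bB_s]$. The relevant times are
$$s_i:=\lfloor\theta^i\rho^{-1/2}\rfloor\quad(i=1,3,4),\qquad s_*:=\theta^{15}\rho^{-2/3}.$$
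They satisfy $2\le s_4<s_3<s_1<s_*$.

**The minimizer.** Write $\tilde z=[m_\circ,p_e,w_e]$. Then $p_e=m_\circ-fE_1$ and $w_e=\omega E_1+E_2$, where $\omega:=b(4\alpha-f)$. Since $\alpha\le f\le3\alpha$, we have $b\alpha\le\omega\le3b\alpha$. The value of $f$ was chosen so that
$$m_\circ+\frac{p_e}{\mu+\rho}=-gI,\qquad g:=\alpha\Big(1+\frac1{\mu+\rho}\Big).$$
Put $\hat p:=\rho p_e/(\mu+\rho)$, which is diagonal and $O(\rho\alpha)$. The point $\hat x:=[0,\hat p,w_e]$ lies in $\Omega$, and (5.2) gives $\nabla\Upsilon(\hat x)=[\rho gI,0,0]$. Hence $\hat x$ is the minimizer, and
$$\Upsilon(x)-\Upsilon(\hat x)=\rho g\operatorname{Tr}m+\tfrac\rho2\|x-\hat x\|^2+\tfrac12\|p-\hat p-m\|^2. \tag{5.4}$$

**The line.** Put $\bar r:=\|x_0-x_\circ\|$, $u:=(x_0-x_\circ)/\bar r$ and $x(r):=x_\circ+ru$. The ratio $\bar r/\alpha$ depends only on $b$ and $\theta$, and
$$\bar r^2=h^2\alpha^2\Big(1+16b^4+\frac{16b^2}{2+b^2}+O(\theta^3)\Big).$$
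Since $16b^4\le b^2$, this gives
$$\alpha\le\bar r\le h\alpha\sqrt{1+9b^2}\le2\alpha. \tag{5.5}$$

**Lemma 5.1** *The point $x(r)$ is feasible for (1.1) whenever $r\ge(1-\theta^7/4)\bar r$, and $\|x(r)-\tilde z\|^2=r^2+f^2$ for all $r$. Keep $\tilde z$ fixed, and replace the factor $\rho$ in $\Upsilon$ and in the step length by any $\rho'>0$. If $r':=Lr/(L+\rho')\ge(1-\theta^7/4)\bar r$, then*
$$x(r)^+=x(r'),\qquad T(x(r))=\rho'ru .$$

*Proof* On the line we have $p=m$ and $p+bw=(b-\alpha+\alpha r/\bar r)E_2$. The $m$-block of $u$ is positive definite and has norm at most one. Also $\lambda_{\min}(m_0)\ge\det m_0/\operatorname{Tr}m_0\ge\alpha\theta^7/2$. Together with (5.5), this proves feasibility.

The unit vector $[0,E_1,bE_1]$ is orthogonal to $u$, which gives the formula for the distance. Finally,
$$x(r)-\frac{\nabla\Upsilon(x(r))}{L+\rho'}=x(r')-\frac{\rho'f}{L+\rho'}[0,E_1,bE_1].$$
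By (5.3), the projection of this point is $x(r')$. □

**Lemma 5.2** *We have $\Delta_0\le\frac\rho{2\mu}\big(\omega^2+O(\theta^3\alpha^2)\big)$ and $D=O(\alpha)$. For all $s$,*
$$\|x_s-\hat x\|=O(\alpha),\qquad\|p_s-\hat p-m_s\|=O(\alpha\sqrt\rho). \tag{5.6}$$
*For $i=1,3,4$,*
$$\|x_s-x_0\|=O(\theta^{2i}\alpha)\qquad(s\le s_i). \tag{5.7}$$

*Proof* Insert $x_0-\hat x=[m_0,\ m_0-\hat p,\ -\omega E_1-m_0/b]$ into (5.4) to obtain the bounds on $\Delta_0$ and $D$. Since $\Delta_s\le\Delta_0=O(\rho\alpha^2)$, identity (5.4) gives (5.6). Lemma 2.1(c) gives (5.7), because $\|\nabla\Upsilon(x_0)\|=\rho\sqrt{\bar r^2+f^2}=O(\rho\alpha)$. □

The stiffness constraint is active only for a short time.

**Lemma 5.3** *For all $s\ge s_3$ we have $p_s+bw_s\succeq c\theta^6\alpha I$. In particular, $B_s=0$.*

*Proof* Let $\omega_s:=(w_s)_{11}$, so that $\omega_0=-2\theta^7\alpha/b$. Let $a_s^w$ be the $w$-block of $a_s$. The $w$-block of the identity $Z_s=Wa_s+\nabla\Upsilon(x_s)$ reads
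$$La_s^w=\rho(w_e-w_s)+bB_s .$$
For $s\le s_1$, (5.7) gives $\omega_s\le\omega/2$, and hence $(a^w_s)_{11}\ge c\rho\alpha$. By (2.2), and since $v_1=a_1$,
$$\omega_s-\omega_{s-1}\ge c\rho\alpha s\qquad(1\le s\le s_1). \tag{5.8}$$
Therefore $\omega_s\ge\omega_0+c\rho\alpha s^2\ge c\theta^6\alpha$ for $s_3\le s\le s_1$.

Now let $s>s_1$. By (5.4), Lemma 2.1(b), (5.8) and Lemma 5.2,
$$\frac\rho{2\mu}(\omega-\omega_s)^2\le\Delta_s\le\Delta_0-c\rho^2\alpha^2s_1^2\le\frac\rho{2\mu}\big(\omega^2+O(\theta^3\alpha^2)-c\theta^2\alpha^2\big).$$
Thus $2\omega\omega_s\ge c\theta^2\alpha^2$, and so $\omega_s\ge c\theta^2\alpha$.

By (5.6), $w_s=E_2+O(\alpha)$. For every $s\ge s_3$ we therefore have $\det w_s\ge c\theta^6\alpha-O(\alpha^2)$ and $0<\operatorname{Tr}w_s\le2$. Since $\alpha\le\sqrt\rho$, it follows that $w_s\succeq c\theta^6\alpha I$. Finally, $p_s\succeq-O(\alpha\sqrt\rho)I$, by (5.6) and $m_s\succeq0$. □

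The angular momentum gained during that short time keeps $m_s$ away from the apex.

**Lemma 5.4** *For $0\le s\le s_*$ we have $\|m_s\|\ge\alpha\rho^{1/3}$.*

*Proof* For $s<s_3$, (5.7) gives $\|m_s\|\ge c\theta^3\alpha$, which suffices. To treat $s\ge s_3$, define
$$\mathscr J[m,p,w]:=[Jm-mJ,\ Jp-pJ,\ 0].$$
By (5.2) and $\nabla\Upsilon(\hat x)=[\rho gI,0,0]$, this operator satisfies the hypotheses of Lemma 2.3. Put $p'_j:=p_j-\hat p$. Since $A_jm_j=m_jA_j=0$, the torque at step $j$ is
$$\mathscr T_j:=\langle\mathscr J(x_j-\hat x),Z_j\rangle=\mu^{-1}\langle Jp'_j-p'_jJ,\ B_j\rangle .$$

*The torque is nonnegative.* For $j\ge s_3$ it vanishes by Lemma 5.3. Let $j<s_3$. As $p_j+bw_j=bE_2+O(\alpha)$, any unit vector in the kernel of this matrix equals $\pm(1,0)^T+O(\alpha)$. Hence (5.3) gives
$$B_j=(\operatorname{Tr}B_j)\,(E_1+O(\alpha)). \tag{5.9}$$
The $(1,1)$ entry of $Jp'_j-p'_jJ$ is $2(p_j)_{12}$, and by (5.7) this equals $2\theta^5\alpha+O(\theta^6\alpha)$. Since $\|p'_j\|=O(\alpha)$ and $\alpha\le\sqrt\rho$, we obtain
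$$\mathscr T_j\ge c\theta^5\alpha\operatorname{Tr}B_j\ge0 .$$

*The total torque is large.* Let $r_j$ be the APG iterates for $\frac\rho2r^2$ on $\mathbb R$, started at $\bar r$. For $j\le s_4$, Lemma 2.1(c) gives $|r_j-\bar r|=O(\theta^8\bar r)\le\theta^7\bar r/4$. By Lemma 5.1 and induction, $x_j=x(r_j)$ for these $j$. Then (2.3) gives $B_j=\rho fE_1$. Consequently, for $s\ge s_3$,
$$\sum_{j\le s}\pi_j\mathscr T_j\ge c\theta^5\alpha\cdot\rho\alpha\cdot s_4^4\ge c\theta^{21}\alpha^2/\rho .$$

*The angular momentum persists.* For $s\le s_*$, the error in Lemma 2.3 is $O(\theta^{45/2}\alpha^2/\rho)$. Hence $\pi_s\ell_s\ge c\theta^{21}\alpha^2/\rho$ for $s_3\le s\le s_*$. On the other hand, Lemma 2.1(a) and (5.6) give
$$\pi_s\ell_s\le s^3\,O\big(\|m_s\|+\alpha\sqrt\rho\big)\,\frac\alpha s .$$
It follows that
$$\|m_s\|\ge\frac{c\theta^{21}\alpha}{\rho s^2}-O(\alpha\sqrt\rho)\ge c\theta^{-9}\alpha\rho^{1/3}-O(\alpha\sqrt\rho)\ge\alpha\rho^{1/3}.\qquad\square$$

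**Proposition 5.5** *Let $\sigma':=(1-\theta)/\sqrt{1+9b^2}$. Then $\|T(x_0)\|=\rho\bar r$, and*
$$\|T(x_s)\|\ge\sigma'\rho\bar r\qquad(0\le s\le s_*).$$

*Proof* The value of $\|T(x_0)\|$ is given by Lemma 5.1. Fix $s\le s_*$. We may assume that $\|T(x_s)\|\le\rho\bar r$. Then $x_s^+=[m^+,p^+,w^+]$ is within $O(\rho\alpha)$ of $x_s$, so $m^+\ne0$ by Lemma 5.4.

Put $Y:=m^+/\|m^+\|$ and $\phi:=[Y,Y,0]$. Then $Y\succeq0$, $\operatorname{Tr}Y\ge1$, $\|\phi\|=h$ and $\mathscr H\phi=0$. By (5.6) and $\langle m_s,Y\rangle\ge0$,
$$\langle\nabla\Upsilon(x_s),\phi\rangle=\rho g\operatorname{Tr}Y+\rho\Big\langle m_s+\frac{p_s-\hat p}\mu,\ Y\Big\rangle\ge\rho\alpha\big(h^2-O(\sqrt\rho)\big).$$
By (2.5), $\nabla\Upsilon(x_s)-T(x_s)=[A,B,bB]$, where (5.3) holds at $x_s^+$. Since $AY=0$, the inner product of this vector with $\phi$ is $\langle B,Y\rangle/\mu$.

If $s\ge s_3$, then $p^++bw^+\succ0$ by Lemma 5.3, so $B=0$. If $s<s_3$, comparing $w$-blocks gives $\|B\|=O(\rho\alpha)$. In this case $B$ has the form (5.9), and $Y_{11}=O(\theta^3)$ because $m^+=m_0+O(\theta^6\alpha)$. Hence $\langle B,Y\rangle=O(\theta^3\rho\alpha)$.

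In both cases,
$$\|T(x_s)\|\ge\langle T(x_s),\phi\rangle/h\ge\rho\alpha h\,(1-O(\theta^3)).$$
The claim now follows from (5.5). □

This already gives a sharp statement about APG itself.

**Corollary 5.6** *Fix $\sigma\in(0,1)$. Over all problems (2.1) with $L/\rho=q$ and all starting points, the worst-case number of steps of Algorithm 1 until $\|T(x_s)\|\le\sigma\|T(x_0)\|$ is $\Theta(q^{2/3})$ as $q\to\infty$. The lower bound holds in dimension nine.*

*Proof* The upper bound is (2.6). For the lower bound, choose $b$, then $L$, then $\theta$ so that $\sigma'>\sigma$. Apply Proposition 5.5 with $\rho=L/q$. □

### 5.3 The outer iterations

It remains to make ALA arrive at this subproblem from a starting point at a fixed distance from the solution.

Fix a schedule, and consider the following scalar version of ALA. Given $r^{\nu-1}$, run Algorithm 1 for $\frac{\rho_\nu}2r^2$ on $\mathbb R$ until the first $s\ge1$ with $|r_s|\le\gamma\rho_\nu$. Then set $r^\nu:=r_s$.

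**Lemma 5.7** *There is an $r^0\in(0,1]$ with the following properties.*

(a) *The sequence $r^\nu$ is positive and decreasing, and $r^\nu/(\gamma\rho_\nu)\to1$.*

(b) *All iterates of the $\nu$-th run are at least $r^\nu$.*

(c) *The $\nu$-th run has either one step or fewer than $\sqrt{2L/\zeta}/\rho_\nu$ steps.*

*Proof* Put $\kappa_\nu:=\sigma^{-1}\sqrt{\rho_\nu/L}$. Choose $\nu_1$ so large that, for $\nu\ge\nu_1$,
$$\gamma\rho_\nu\le1,\qquad\kappa_\nu<1-\sigma,\qquad1+\big(12L^2/(\sigma\rho_\nu)^2\big)^{1/3}<\sqrt{2L/\zeta}/\rho_\nu .$$
Let $r^0:=\gamma\rho_{\nu_1}$. We argue by induction on $\nu$, with two cases.

If $0<r^{\nu-1}\le\gamma\rho_\nu$, the run has one step and $r^\nu=Lr^{\nu-1}/(L+\rho_\nu)$. This case covers all $\nu\le\nu_1$.

Otherwise $\nu>\nu_1$ and $\gamma\rho_\nu<r^{\nu-1}\le\gamma\rho_\nu/\sigma$. Then (2.6) gives (c). By Lemma 2.1(b), each step has length at most $\sqrt{\rho_\nu/L}\;r^{\nu-1}\le\kappa_\nu\gamma\rho_\nu$. So the iterates exceed $\gamma\rho_\nu$ until the last one, and
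$$(1-\kappa_\nu)\gamma\rho_\nu\le r^\nu\le\gamma\rho_\nu .$$
In particular $r^\nu>\gamma\rho_{\nu+1}$, so the second case persists once it has occurred. It does occur, because $\prod_\nu L/(L+\rho_\nu)>0$ while $\rho_\nu\to0$. This proves (a) and (b). □

**Theorem 5.1** *Fix any schedule. Choose $b\in(0,\frac14]$ with $\sigma^2(1+9b^2)<1$, take the eigendata (5.1), and fix any $L>L_0$. There are $c,\delta,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, some instance of $\mathscr P(\delta,2)$ with $n=4$ satisfies*
$$\Sigma(\varepsilon)\ge c\,\varepsilon^{-1/3}.$$
*The same bound holds if an outer iterate is only required to satisfy $\Phi(z^\nu)\le\Phi(z_*)+\varepsilon$.*

*Proof* Fix $\theta$ as in Sect. 5.2, small enough that $\sigma'>\sigma$. Let $r^0,r^1,\dots$ be as in Lemma 5.7, and let $\nu$ be large. Use the data of Sect. 5.2 with $\rho=\rho_\nu$, and choose $\alpha$ so that $\bar r=r^{\nu-1}$. This is allowed, since $\alpha\le\bar r\le\gamma\rho_\nu/\sigma\le\sqrt{\rho_\nu}$.

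Let $z_\perp\in\Omega_0$ have $M=\operatorname{diag}(0,0,0,1)$ and all other blocks zero. The instance is
$$z_e:=\tilde z-z_\perp,\qquad z^0:=x(r^0).$$

*The instance lies in $\mathscr P(\delta,2)$.* The unit vector $z_\perp$ is orthogonal to $\mathscr V$. By Lemma 5.1, $z^0$ is feasible and
$$2\Phi(x(r))=1+r^2+f^2. \tag{5.10}$$
Thus $1\le\|z^0-z_e\|\le2$. The $(4,4)$ entry of the estimated mass matrix is $-1$, so $2\Phi\ge1$ on $\Omega$. Since $x_0$ is feasible,
$$\|x_0-z_*\|^2\le2\Phi(x_0)-2\Phi(z_*)\le\bar r^2+f^2 .$$
The right side tends to zero as $\nu\to\infty$. Hence $\|z^0-z_*\|\ge\delta:=r^0/2$ for large $\nu$.

*The term $z_\perp$ and the norm constraints do not alter the iterates.* For $x\in\mathscr V$ and $t\ge0$ we have $\Pi_\Omega(x-tz_\perp)=\Pi_\Omega(x)$. So, when $\Gamma^j=0$ and $z^{j-1}\in\mathscr V$, the APG iterates on $\Omega$ and their gradient mappings are those for the estimate $\tilde z$.

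Suppose in addition that $z^{j-1}$ is feasible and $\Phi(z^{j-1})\le\Phi(z^0)$. By Lemma 2.1(b), the iterates on $\Omega$ satisfy
$$\rho_j\Phi(x_s)\le\Upsilon^j(x_s)\le\Upsilon^j(z^{j-1})\le\rho_j\Phi(z^0).$$
They therefore lie in $\mathscr S_j$ and coincide with the iterates of ALA. Since $\eta^j\ge1$, we also have $s^j_{\max}\ge\sqrt{2L/\zeta}/\rho_j$.

*The first $\nu-1$ outer iterations follow the line.* For $1\le j<\nu$,
$$\frac{Lr^j}{L+\rho_j}\ge(1-\theta^7/4)\,r^{\nu-1}.$$
This is clear when $\rho_j\le L\theta^7/4$. It holds for the finitely many other $j$ when $\nu$ is large.

By Lemma 5.7(b), Lemma 5.1 thus applies to every APG step and every gradient test in these iterations. The test at $x(r)$ reads $|r|\le\gamma\rho_j$, and by Lemma 5.7(c) the cap does not intervene. Induction on $j$ gives $z^j=x(r^j)$ and $\Gamma^{j+1}=0$ for $j<\nu$. In particular, $z^{\nu-1}=x_0$.

*These iterates are not accurate enough.* The point $x((1-\theta^7/4)\bar r)$ is feasible. By (5.10) and Lemma 5.7(a),
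$$\Phi(z^j)-\Phi(z_*)\ge\theta^7\bar r^2/8\ge c_1\rho_\nu^2\qquad(0\le j<\nu), \tag{5.11}$$
where $c_1>0$ does not depend on $\nu$.

*The $\nu$-th iteration is long.* It is the run studied in Sect. 5.2. By Lemma 5.7(a), $\bar r/(\gamma\rho_\nu)\to1/\sigma$. Since $\sigma'>\sigma$, Proposition 5.5 gives, for large $\nu$,
$$\|T^\nu(x_s)\|\ge\sigma'\rho_\nu\bar r>\gamma\rho_\nu^2=\tau^\nu\qquad(s\le s_*).$$
The cap also exceeds $s_*$. So this iteration makes more than $\theta^{15}\rho_\nu^{-2/3}$ APG steps.

Given a small $\varepsilon$, take the largest $\nu$ with $c_1\rho_\nu^2>\varepsilon$. Then $\rho_\nu^2\le\varepsilon/(c_1\sigma^2)$. By (5.11), none of $z^0,\dots,z^{\nu-1}$ is $\varepsilon$-optimal. Hence
$$\Sigma(\varepsilon)\ge\theta^{15}(c_1\sigma^2)^{1/3}\,\varepsilon^{-1/3}.\qquad\square$$

## 6 Concluding remarks

For nonsingular $\Lambda$ and a feasible, non-optimal starting point, the bound $O(\varepsilon^{-1})$ of [2, Theorem 4.2] improves to $O(\varepsilon^{-1/3})$ without any change to the method. No choice of its geometric schedule gives a smaller worst-case exponent. The exponent has two sources. The free block $C+G$ makes the $\nu$-th outer iterate accurate to $O(\rho_\nu^2)$, and rotation on the semidefinite cone can delay the gradient test for order $\rho_\nu^{-2/3}$ steps.

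The hard instance depends on $\varepsilon$, and its estimated mass matrix is not positive semidefinite. We have not determined the asymptotic rate of ALA on a single fixed instance, nor its complexity when $\Lambda$ is singular.

## References

1. Tisseur, F., Meerbergen, K.: The quadratic eigenvalue problem. SIAM Rev. **43**, 235–286 (2001)
2. Lu, Y., Zhang, L.: The augmented Lagrangian method based on the APG strategy for an inverse damped gyroscopic eigenvalue problem. Comput. Optim. Appl. **62**, 815–850 (2015)
3. Xiao, X.T., Gu, J., Zhang, L.W.: Quadratic model updating with gyroscopic structure from partial eigendata. Optim. Eng. **14**, 431–455 (2013)
4. Bai, Z., Chu, D., Sun, D.: A dual optimization approach to inverse quadratic eigenvalue problems with partial eigenstructure. SIAM J. Sci. Comput. **29**, 2531–2561 (2007)
5. Aybat, N.S., Iyengar, G.: A first-order augmented Lagrangian method for compressed sensing. SIAM J. Optim. **22**, 429–459 (2012)
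6. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
7. Xu, Y.: Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. Math. Program. **185**, 199–244 (2021)
8. Sujanani, A., Ghadimi, S., Wolkowicz, H.: Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods. arXiv:2608.03170 (2026)
9. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
10. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
11. Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)
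12. Kim, D., Fessler, J.A.: Another look at the fast iterative shrinkage/thresholding algorithm (FISTA). SIAM J. Optim. **28**, 223–250 (2018)
13. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
14. Du, Y.: When a relaxed PEP is exact: the sharp queried-gradient rate of Nesterov's fast gradient method. arXiv:2608.26719 (2026)
15. Ryu, E.K.: Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651 (2026)
16. Pokutta, S., Stellato, B.: The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125 (2026)
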